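# Statistical Top-$k$: Every Quantile of the Sparsity Level, up to an Additive Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

Statistical top-$k$, the selection rule of the Spark Transformer, replaces sorting with a threshold computed from the sample mean and standard deviation of $d$ scores. The number $N$ of scores it keeps is random. For i.i.d. Gaussian scores and $k\le d/2$, You et al. (2025) bound $|N-k|$ by $O(\sqrt{d\log(d/k)\log(6/\delta)})$ with probability $1-\delta$. This bound grows as $k$ decreases, and at practical sizes it exceeds $k$ itself.

We determine every quantile of $N$ up to an additive absolute constant, for all $d$, all $k$ and all confidence levels. It follows that the smallest valid bound on $|N-k|$ is $s\,Q(1-\delta/2)+O(\log(2/\delta))$, where $Q$ is the Gaussian quantile function and $s\asymp\sqrt k$ is explicit. We also find the order of this smallest bound in every regime. A separate bound with numerical constants reduces the 99% error guarantee for the Spark feed-forward layer from about 3,860 neurons to 122.

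## 1 Introduction

Activation sparsity lowers the cost of a Transformer by evaluating few neurons and attending to few tokens. The Spark Transformer (You et al., 2025) chooses them with *statistical top-$k$*, which fits a Gaussian to the scores and keeps those above the fitted $(1-k/d)$-quantile. Similar rules were used earlier for gradient compression (Shi et al., 2019). The cost of the resulting sparse matrix products is proportional to the number $N$ of entries actually kept. This raises a question:

> *Exactly how far from $k$ can $N$ be, at a given confidence level?*

Theorem 3.1 of You et al. gives an upper bound for Gaussian scores. Three difficulties stand between that bound and a full answer. **(Challenge #1)** Its proof uses the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality, whose error is of order $\sqrt d$ however small $k$ is. **(Challenge #2)** The threshold and the count come from the same data, and their fluctuations partly cancel. Bounding them separately loses the correct leading constant. **(Challenge #3)** The tails of $N$ pass from Gaussian to Poisson behavior and end at a deterministic ceiling. Limit theorems at a fixed ratio $k/d$ do not describe these regimes uniformly.

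**Contributions.** We answer the question under the same Gaussian assumption.

Our main result (Theorem 3.1) is a **formula for every quantile of $N$**, with an error of at most an absolute constant number of entries. Since $N$ is an integer, no continuous formula can have an error of smaller order. The key tool is a stability estimate for tilted Gaussian laws that holds over the whole range of $N$, which addresses *Challenge #3*.

From this formula we obtain the **optimal error bound** (Corollary 3.2), with its exact leading term and matching lower bounds. This addresses *Challenges #1 and #2*. We do not evaluate the absolute constants in these two results, so we also prove a **bound with numerical constants** (Theorem 3.3). It is more than six times smaller than that of You et al. for every parameter choice their theorem covers.

## 2 Statistical Top-$k$

Let $\varphi$, $\Phi$ and $Q=\Phi^{-1}$ be the standard Gaussian density, distribution function and quantile function, and let $\bar\Phi=1-\Phi$. The letters $C,c$ denote positive absolute constants that may change between occurrences. The constants in $O(\cdot)$ and $\asymp$ are also absolute.

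Let $d\ge2$, and let $\boldsymbol x\in\mathbb R^d$ have i.i.d. $\mathcal N(\mu,\sigma^2)$ entries. For an integer $1\le k\le d-1$, define
$$
z=Q(1-k/d),\qquad \theta=\operatorname{mean}(\boldsymbol x)+z\operatorname{std}(\boldsymbol x),\qquad N=\#\{i:x_i>\theta\},
$$
where the sample standard deviation uses the divisor $d-1$. The best possible error bound at confidence $1-\delta$ is
$$
\Delta(d,k,\delta)=\min\{t\ge0:\Pr(|N-k|>t)\le\delta\}.
$$
Replacing $(\boldsymbol x,k)$ with $(-\boldsymbol x,d-k)$ replaces $N$ with $d-N$ almost surely. **We therefore assume $k\le d/2$ throughout.** The theorem of You et al. states that, when $d\ge\log(6/\delta)$,
$$
\Delta(d,k,\delta)\le4\sqrt{d\log(6/\delta)}\,\Big(1+\sqrt{2\log(d/k)}\Big).\tag{1}
$$

**Standardization.** Put
$$
W_i=\sqrt{\tfrac d{d-1}}\;\frac{x_i-\operatorname{mean}(\boldsymbol x)}{\operatorname{std}(\boldsymbol x)},\qquad \zeta=z\sqrt{\tfrac d{d-1}}\ge0 .
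$$
Then $N=\#\{i:W_i>\zeta\}$. By rotation invariance, $W$ is uniform on the sphere $\{\sum w_i=0,\ \sum w_i^2=d\}$. Moreover, $W$, $\operatorname{mean}(\boldsymbol x)$ and $\operatorname{std}(\boldsymbol x)$ are independent.

## 3 Accuracy of the Threshold

This section states the results. All proofs are in Appendix A.

### 3.1 Quantiles of the Sparsity Level

Set $u_0=d\,\bar\Phi(\zeta)$ and $u_{\max}=d/(1+\zeta^2)$. We will see that $k-\frac14\le u_0\le k$ and that $N\le u_{\max}$ always. Write $\operatorname{kl}(q\|p)=q\log\frac qp+(1-q)\log\frac{1-q}{1-p}$. For $0<u<u_{\max}$, define
$$
H(u)=d\sup_{\alpha\in\mathbb R,\ \beta>0}\left\{\operatorname{kl}\Big(\frac ud\,\Big\|\,\bar\Phi(\alpha+\beta\zeta)\Big)-\frac{\alpha^2+\beta^2-1}2+\log\beta\right\}.\tag{2}
$$
This function is smooth and strictly convex, with minimum $H(u_0)=0$. Its signed root
$$
r(u)=\operatorname{sign}(u-u_0)\sqrt{2H(u)}
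$$
is therefore increasing. Let $y:\mathbb R\to[0,u_{\max}]$ be the inverse of $r$, set to $0$ below the range of $r$ and to $u_{\max}$ above it.

**Theorem 3.1.** *There is an absolute constant $C$ such that, for all $d\ge2$, $1\le k\le d/2$ and $\tau\in(0,1)$,*
$$
\Big|\min\{j:\Pr(N\le j)\ge\tau\}-y\big(Q(\tau)\big)\Big|\le C.
$$
*Equivalently, the quantile coupling of $N$ with a standard Gaussian $G$ satisfies $|N-y(G)|\le C$ almost surely.*

In particular, $\Delta(d,k,\delta)$ is within $C$ of the $(1-\delta)$-quantile of $|y(G)-k|$. No relation between $d$, $k$ and $\delta$ is required.

### 3.2 The Optimal Error Bound

Theorem 3.1 has two consequences in closed form. Define $s>0$ by
$$
s^2=k\Big(1-\frac kd\Big)-d\,\varphi(z)^2\Big(1+\frac{z^2}2\Big).\tag{3}
$$

**Corollary 3.2.** *For all $d\ge2$ and $1\le k\le d/2$, we have $s^2\asymp k$, and the following hold.*

*(a) For every $\delta\in(0,1)$,*
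$$
\big|\Delta(d,k,\delta)-s\,Q(1-\delta/2)\big|\le C\log(2/\delta).
$$

*(b) For every $\delta\in(0,1/4]$, with $L=\log(1/\delta)$,*
$$
1+\Delta(d,k,\delta)\asymp\min\left\{\sqrt{kL}+\frac L{\log(e+L/k)},\ \frac d{\log(d/k)}\right\}.
$$

At a fixed confidence level, (1) is thus too large by a factor of order $\sqrt{(d/k)\log(d/k)}$. The relative error $|N-k|/k$ vanishes whenever $k\to\infty$, whatever the growth of $d$.

The first term of (3) is the variance one would get by thresholding at the true quantile $\mu+\sigma z$. The second is the reduction gained by estimating $\mu$ and $\sigma$. The three expressions in (b) correspond to the Gaussian range, the Poisson range and the ceiling $u_{\max}$.

### 3.3 A Bound with Numerical Constants

**Theorem 3.3.** *For all $d\ge2$, $1\le k\le d/2$ and $\delta\in(0,1)$,*
$$
\Delta(d,k,\delta)\le\sqrt{2k\Big(1-\frac kd\Big)\log\frac{11}\delta}+\frac13\log\frac{11}\delta.\tag{4}
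$$

To compare this with (1), let $\ell=\log(6/\delta)\le d$. Then $\log(11/\delta)\le1.34\,\ell$, so the right side of (4) is at most $1.27\sqrt{d\ell}$. The right side of (1) is at least $8.7\sqrt{d\ell}$.

## 4 Numerical Comparison

The table evaluates the formulas at $\delta=0.01$ for the layer sizes of You et al. The last column is only the leading term of Corollary 3.2(a), and is not by itself a guarantee.

| Layer | $d$ | $k$ | Earlier bound (1) | New bound (4) | $s\,Q(1-\delta/2)$ |
|---|---|---|---|---|---|
| Spark FFN | 13824 | 1106 | 3863 | 121.7 | 52.2 |
| Spark Attention | 8192 | 256 | 3326 | 61.3 | 30.2 |

In both cases (1) allows $N=0$. Bound (4) keeps $N$ within about 11% and 24% of $k$, respectively.

## 5 Discussion and Related Work

Our results keep the Gaussian model of You et al. They make no claim about how well trained activations follow that model.

### 5.1 What was known about the count?

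David (1962) found the limit law of the proportion of a normal sample above its mean. The variance (3) is classical: it is the limiting variance of the empirical process with estimated parameters (Kac, Kiefer and Wolfowitz, 1955; Durbin, 1973).

For the coordinates of a random point on a sphere, Ben Arous, Dembo and Guionnet (2001) and Kim and Ramanan (2018) proved large deviation principles. Our $H$ is a constrained relative entropy of the kind found there. Samani (2025) proved a finite-sample DKW-type inequality on the sphere. Like (1), it gives count errors on the scale $\sqrt d$. We know of no earlier result that locates the quantiles of $N$ to bounded error.

### 5.2 Where do the techniques come from?

The model for Theorem 3.1 is the signed-root inequality for the binomial law (Alfers and Dinges, 1984; Zubkov and Serov, 2013), a relative of Tusnády's inequality (Carter and Pollard, 2004). Those results concern independent indicators and use the beta-integral formula for binomial tails. Here the indicators are dependent, and that formula is unavailable.

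We use instead the double saddlepoint representation of conditional probabilities (Barndorff-Nielsen and Cox, 1979; Skovgaard, 1987). Lemma A.1 collects one-dimensional versions of known facts about polynomials of log-concave variables (see Carbery and Wright, 2001), and Lemma A.2 follows the usual Fourier method. Controlling the derivatives of an entropy by log-concave moment comparison is an idea of Bubeck and Eldan (2015). The new step is to apply that comparison separately on the two sides of the threshold. This bounds the saddlepoint prefactor uniformly, so that a bounded shift of the count absorbs it.

## Appendix A. Proofs

Section A.1 proves Theorem 3.1, Section A.2 derives Corollary 3.2, and Section A.3 proves Theorem 3.3.

We take $\mu=0$ and $\sigma=1$, which does not change the law of $N$. We write $\gamma$ for the standard Gaussian law, $J=(0,u_{\max})$, $p=u_0/d$ and $u_*=\min\{u,d-u\}$. The indicators of $(\zeta,\infty)$ and $(-\infty,\zeta]$ are $\mathbf 1_+$ and $\mathbf 1_-$. A *quadratic* is a real polynomial of degree at most two.

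### A.1 Proof to Theorem 3.1

We first prove a local limit theorem that is uniform over log-concave laws. We then study a family of tilted Gaussians, use it to estimate $\Pr(N=j)$, and compare the result with the law of $y(G)$.

#### Step 1: A uniform local limit theorem

**Lemma A.1.** *There are absolute constants $A\ge1$ and $c_0>0$ such that, for every real random variable $X$ with a log-concave density and every quadratic $P$,*
$$
\big(\mathbb E P(X)^4\big)^{1/2}\le A\,\mathbb E P(X)^2,\qquad \big|\mathbb E e^{iP(X)}\big|\le\big(1+\operatorname{Var}P(X)\big)^{-c_0}.
$$

*Proof.* By an affine change of variable, assume that $X$ has mean 0 and variance 1. Its density is then at most 1, and $\Pr(|X|>t)\le e^{1-t}$ (Lovász and Vempala, 2007, Lemmas 5.5 and 5.7).

Let $M>0$ be the largest absolute coefficient of $P$. Then $\mathbb EP(X)^4\le CM^4$. For a small absolute $\varepsilon$, the set $\{x\in[-2,2]:|P(x)|\le\varepsilon M\}$ has length at most $1/2$. Otherwise it would contain three points at mutual distances at least $1/4$, and Lagrange interpolation would give $M\le C\varepsilon M$. Since $\Pr(|X|\le2)\ge3/4$, we get $\Pr(|P(X)|>\varepsilon M)\ge1/4$. This proves the first inequality.

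For the second, let $P=ax+bx^2$ and suppose $M\ge1$. Van der Corput's lemma (Stein, 1993, Chapter VIII) bounds $|\int e^{iP}dx|$ over any interval both by $C|b|^{-1/2}$ and by $C/\min|P'|$. These bounds also hold with the density of $X$ as a weight, because its superlevel sets are intervals and its height is at most 1.

If $|b|\ge M^{1/2}$, the first bound gives $|\mathbb Ee^{iP(X)}|\le CM^{-1/4}$. Otherwise $|a|=M$, and $|P'|\ge M/2$ on $|x|\le M^{1/2}/4$. The second bound and Chebyshev's inequality then give $|\mathbb Ee^{iP(X)}|\le C/M$.

Now normalize $\operatorname{Var}P(X)=1$, so that $M\ge c$, and put $\psi(t)=\mathbb Ee^{itP(X)}$. We have shown that $|\psi(t)|\le Ct^{-1/4}$ for $t>0$. Hence there is an absolute $t_0\ge2$ such that, for $t\ge t_0$,
$$
|\psi(t)|\le\min\{1/2,\ t^{-1/8}\}\le(1+t^2)^{-1/32}.
$$
For $0<t<t_0$, choose an integer $m$ with $t_0\le2^mt<2t_0$. Every characteristic function satisfies $1-|\psi(2t)|^2\le4(1-|\psi(t)|^2)$. Therefore $1-|\psi(t)|^2\ge\frac34\,4^{-m}\ge ct^2$, which gives $|\psi(t)|\le e^{-ct^2/2}\le(1+t^2)^{-c/2}$. ∎

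**Lemma A.2.** *There is an absolute $n_0$ with the following property. Let $X_1,\dots,X_m$ be independent with log-concave densities, and suppose each law that occurs among them occurs at least $n\ge n_0$ times. Let $T=\sum_l(X_l,X_l^2)$ have covariance $\Sigma$. Then $T$ has a continuous density $f$, and*
$$
\sup f\le\frac C{\sqrt{\det\Sigma}},\qquad f(\mathbb ET)=\frac{e^{O(1/n)}}{2\pi\sqrt{\det\Sigma}}.
$$

*Proof.* Let $\Psi$ be the characteristic function of $\Sigma^{-1/2}(T-\mathbb ET)$. For $\xi\in\mathbb R^2$, let $\sigma_l^2$ be the variance of $\xi\cdot\Sigma^{-1/2}(X_l,X_l^2)$. Then $\sum\sigma_l^2=|\xi|^2$, and $\sigma_l^2\le|\xi|^2/n$ because each law is repeated. By concavity,
$$
\log(1+\sigma_l^2)\ge\frac{n\sigma_l^2}{|\xi|^2}\log\Big(1+\frac{|\xi|^2}n\Big).
$$
Lemma A.1 thus gives $|\Psi(\xi)|\le(1+|\xi|^2/n)^{-c_0n}$. For $c_0n\ge2$, it follows that
$$
\int_{|\xi|>R}|\Psi|\le\frac{\pi n}{c_0n-1}\Big(1+\frac{R^2}n\Big)^{1-c_0n}.
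$$
Taking $R=0$ and using Fourier inversion proves continuity and the bound on $\sup f$. For $R=n^{1/6}$ the integral is $O(1/n)$.

For $|\xi|\le n^{1/6}$, every $\sigma_l$ is at most $n^{-1/3}$. By Lemma A.1, the third and fourth central moments of the $l$-th summand are $O(\sigma_l^3)$ and $O(\sigma_l^4)$. Taylor expansion gives
$$
\log\Psi(\xi)=-|\xi|^2/2+i\kappa(\xi)+O(|\xi|^4/n),
$$
where $\kappa$ is real and $|\kappa|\le C|\xi|^3/\sqrt n$. Hence
$$
\operatorname{Re}\Psi(\xi)=e^{-|\xi|^2/2}\Big(1+O\big((|\xi|^4+|\xi|^6)/n\big)\Big).
$$
So $\int\Psi=\int\operatorname{Re}\Psi=2\pi+O(1/n)$, which proves the second claim for large $n_0$. ∎

#### Step 2: Tilted Gaussian laws

Let $\nu$ be any law with mean 0, second moment 1 and $\nu(\zeta,\infty)=q$. We have $\int(1+\zeta x)^2d\nu=1+\zeta^2$, and $1+\zeta x\ge1+\zeta^2$ for $x>\zeta$. Therefore
$$
0\le\int\mathbf 1_-(1+\zeta x)^2\,d\nu\le(1+\zeta^2)\big(1-q(1+\zeta^2)\big).\tag{A.1}
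$$
This is Cantelli's argument. Applied to the empirical law of $W$, it gives $N\le u_{\max}$. Applied to $\gamma$, it gives $u_0\in J$.

**Construction.** Consider the densities proportional to $\exp(ax+bx^2+\lambda\mathbf 1_+)$ with $b<0$. They form a minimal exponential family with statistic $S=(x,x^2,\mathbf 1_+)$ and open natural parameter space. In such a family the mean map is a bijection onto the interior of the convex hull of the support of $S$ (Brown, 1986, Theorem 3.6). Its inverse is smooth, since its Jacobian is the nonsingular covariance of $S$.

Let $u\in J$ and $q=u/d$. We check that $(0,1,q)$ lies in this interior. Choose $t>\zeta$ with $qt^2/(1-q)<1$. Give mass $q$ to a shifted gamma law on $(\zeta,\infty)$ with mean $t$. Give mass $1-q$ to a reflected and shifted gamma law on $(-\infty,\zeta)$ with mean $-qt/(1-q)$. Let both have variance $1-qt^2/(1-q)$. Under this mixture $S$ has mean $(0,1,q)$ and lies in no hyperplane, so its mean is interior.

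Thus the family has a unique member $\nu_q$ under which $S$ has mean $(0,1,q)$, and $\nu_p=\gamma$. We write:

- $\lambda(u)$ for its coefficient of $\mathbf 1_+$, so that $\lambda(u_0)=0$;
- $\Gamma_q$ for the covariance of $S$ under $\nu_q$;
- $\nu_q^\pm$ for its conditional laws on the two sides of $\zeta$, which are truncated Gaussians and hence log-concave;
- $\Sigma_q^\pm$ for the covariance of $(x,x^2)$ under $\nu_q^\pm$.

**Identification of $H$.** Let $\gamma_{\alpha,\beta}$ have density $\beta\varphi(\alpha+\beta x)$. The moment constraints and the data processing inequality give
$$
\operatorname{KL}(\nu_q\|\gamma)+\frac{\alpha^2+\beta^2-1}2-\log\beta=\operatorname{KL}(\nu_q\|\gamma_{\alpha,\beta})\ge\operatorname{kl}\big(q\,\|\,\bar\Phi(\alpha+\beta\zeta)\big).
$$
Equality holds for the pair $(\alpha,\beta)$ with $\nu_q\propto e^{\lambda\mathbf 1_+}\gamma_{\alpha,\beta}$, because the likelihood ratio then depends only on $\mathbf 1_+$. Hence $H(u)=d\operatorname{KL}(\nu_q\|\gamma)$.

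**Derivatives.** Let $h$ be $\mathbf 1_+$ minus its $L^2(\nu_q)$ projection onto the quadratics. Put $V(u)=d\int h^2d\nu_q$ and $V_0=V(u_0)$. Then
$$
0<V(u)\le dq(1-q)\le u_*.\tag{A.2}
$$
The derivative in $q$ of the log-density of $\nu_q$ lies in the span of $1,x,x^2,\mathbf 1_+$. Differentiating the constraints shows that it is orthogonal to $1,x,x^2$ and has inner product 1 with $\mathbf 1_+$. It therefore equals $h/\int h^2d\nu_q$. Reading off its coefficient of $\mathbf 1_+$, and then pairing it with $\log(d\nu_q/d\gamma)$, we obtain
$$
\lambda'(u)=1/V(u),\qquad H'(u)=\lambda(u).\tag{A.3}
$$
So $H$ is smooth and strictly convex. If the curve $\nu_q$ is parametrized by $\lambda$, the derivative of its log-density is exactly $h$.

**Lemma A.3.** *The map $\lambda$ is an increasing bijection from $J$ to $\mathbb R$. For $u,u'\in J$ and $q=u/d$:*

1. *$|\log V(u)-\log V(u')|\le A|\lambda(u)-\lambda(u')|$;*
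2. *$|\log\det\Gamma_q-\log\det\Gamma_p|\le3A|\lambda(u)|$;*
3. *the eigenvalues of $\Sigma_q^-$ are at least $ce^{-A|\lambda(u)|}$, and the same holds for $\Sigma_q^+$ when $\zeta\le1$.*

*Proof.* Fix a function $f$ that is a quadratic on each side of $\zeta$. Since $\int h^2d\nu_q\le q(1-q)$, we have $\int h^2d\nu_q^\pm\le1$ for both signs. By Cauchy–Schwarz and Lemma A.1,
$$
\Big|\int f^2h\,d\nu_q^\pm\Big|\le\Big(\int f^4d\nu_q^\pm\Big)^{1/2}\le A\int f^2d\nu_q^\pm .
$$
Adding the two sides with weights $q$ and $1-q$ shows that the $\lambda$-derivative of $\int f^2d\nu_q$ is at most $A\int f^2d\nu_q$ in absolute value. With $q'=u'/d$, this gives
$$
\int f^2d\nu_q\ge e^{-A|\lambda(u)-\lambda(u')|}\int f^2d\nu_{q'}.\tag{A.4}
$$
This inequality is preserved when both sides are minimized over a fixed class of functions $f$. The three claims come from three classes.

- Minimizing over $f=\mathbf 1_+-P$, with $P$ quadratic, proves claim 1.
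- Minimizing over $f=\xi\cdot S-t$, with $t\in\mathbb R$, gives $e^{-A|\lambda|}\Gamma_p\preceq\Gamma_q\preceq e^{A|\lambda|}\Gamma_p$. This proves claim 2.
- Minimizing over $f=\mathbf 1_\pm(\xi_1x+\xi_2x^2-t)$ gives
$$
\xi^\top\Sigma_q^\pm\xi\ge e^{-A|\lambda|}\min_t\int\mathbf 1_\pm(\xi_1x+\xi_2x^2-t)^2d\gamma .
$$
Restrict the integral to $[-1,0]$ for the minus sign, and to $[1,2]$ for the plus sign when $\zeta\le1$. The minimum is then at least $c|\xi|^2$, which proves claim 3.

Finally, $\int f^2d\nu_q\to0$ for $f=\mathbf 1_+$ as $u\downarrow0$. By (A.1), the same holds for $f=\mathbf 1_-(1+\zeta x)$ as $u\uparrow u_{\max}$. In both cases (A.4) forces $|\lambda(u)|\to\infty$. ∎

#### Step 3: Point probabilities

Both $N$ and $y(G)$ lie in $[0,d]$, so the theorem is trivial for $d<2n_0$. Assume $d\ge\max\{3,2n_0\}$.

**Lemma A.4.** *For every integer $j\in J$ with $j_*\ge n_0$,*
$$
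\Pr(N=j)=\frac1{\sqrt{2\pi V_0}}\exp\Big(-H(j)+O\big(|\lambda(j)|+1/j_*\big)\Big).\tag{A.5}
$$
*For every integer $j$ and every $u\in J$,*
$$
\Pr(N=j)\le\frac C{\sqrt{V_0}}\exp\Big(-H(u)-\lambda(u)(j-u)+C|\lambda(u)|\Big).\tag{A.6}
$$

*Proof.* Fix $u\in J$, $q=u/d$, $\lambda=\lambda(u)$ and $0\le j\le d$. For suitable $a,b$,
$$
\log\frac{d\nu_q}{d\gamma}=ax+b(x^2-1)+\lambda(\mathbf 1_+-q)+\frac{H(u)}d .
$$
The constant term is identified by integrating against $\nu_q$.

Let $T=\sum_i(x_i,x_i^2)$ and $B=\sum_i\mathbf 1_+(x_i)$. Let $f_\gamma$ be the density of $T$ under $\gamma^{\otimes d}$. Let $f_{j,q}$ be its density when $j$ independent coordinates have law $\nu_q^+$ and the other $d-j$ have law $\nu_q^-$. Both are continuous: apply Lemma A.2 to the larger group of coordinates and convolve with the rest. Put $b_q(j)=\binom djq^j(1-q)^{d-j}$.

Under $\nu_q^{\otimes d}$, the density of $T$ on the event $\{B=j\}$ is $b_q(j)f_{j,q}(t)$. We can also compute it by changing measure to $\gamma^{\otimes d}$, under which $W$ is independent of $T$. This gives
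$$
f_\gamma(t)\,e^{at_1+b(t_2-d)+\lambda(j-u)+H(u)}\,\Pr\left(\#\Big\{i:\tfrac{t_1}d+\sqrt{\tfrac{t_2}d-\tfrac{t_1^2}{d^2}}\;W_i>\zeta\Big\}=j\right).
$$
The two expressions agree almost everywhere. Both are continuous at $t=(0,d)$, since $\Pr(W_i=\zeta)=0$. Equating them there yields
$$
\Pr(N=j)=b_q(j)\,\frac{f_{j,q}(0,d)}{f_\gamma(0,d)}\,e^{-H(u)-\lambda(j-u)}.\tag{A.7}
$$
By Lemma A.2, $f_\gamma(0,d)=e^{O(1/d)}/(2\pi\sqrt2\,d)$.

To prove (A.5), take $u=j$. The density $f_{j,q}$ then has mean $(0,d)$ and covariance $d\bar\Sigma$, where $\bar\Sigma=q\Sigma_q^++(1-q)\Sigma_q^-$. Lemma A.2 and Stirling's formula give
$$
f_{j,q}(0,d)=\frac{e^{O(1/j_*)}}{2\pi d\sqrt{\det\bar\Sigma}},\qquad b_q(j)=\frac{e^{O(1/j_*)}}{\sqrt{2\pi dq(1-q)}}.
$$
Taking Schur complements gives $\det\Gamma_q=q(1-q)\det\bar\Sigma$ and $\det\Gamma_p=2V_0/d$. Hence
$$
\Pr(N=j)=\frac1{\sqrt{2\pi V_0}}\Big(\frac{\det\Gamma_p}{\det\Gamma_q}\Big)^{1/2}e^{-H(j)+O(1/j_*)},
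$$
and Lemma A.3(2) proves (A.5).

To prove (A.6), we may assume $0\le j\le u_{\max}$. If $j\le d/2$, at least $d/2$ coordinates have law $\nu_q^-$. If $j>d/2$, then $u_{\max}>d/2$ forces $\zeta<1$, and more than $d/2$ coordinates have law $\nu_q^+$. Apply Lemmas A.2 and A.3(3) to that group. Convolution does not increase the supremum of a density, so $\sup f_{j,q}\le Ce^{A|\lambda|}/d$.

The standard bound on binomial probabilities, with (A.2) and Lemma A.3(1), gives
$$
b_q(j)\le\frac C{\sqrt{dq(1-q)}}\le\frac C{\sqrt{V(u)}}\le\frac{Ce^{A|\lambda|/2}}{\sqrt{V_0}}.
$$
Substituting both bounds into (A.7) proves (A.6). ∎

#### Step 4: A bounded shift absorbs the errors

Let $Y=y(G)$, so that $\Pr(Y>u)=\bar\Phi(r(u))$ for $u\in J$. Write $u(\cdot)$ for the inverse of $\lambda$. By (A.3),
$$
u(t)-u_0=\int_0^tV(u(\eta))\,d\eta,\qquad H(u(t))=\int_0^t\eta\,V(u(\eta))\,d\eta.\tag{A.8}
$$
By Lemma A.3(1), $r(u)^2$ lies between the two values $V_0\lambda(u)^2e^{\pm A|\lambda(u)|}$. Since $r'=\lambda/r$, the density of $Y$ on $J$ is
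$$
f_Y(u)=\varphi(r(u))\,r'(u)=\frac1{\sqrt{2\pi V_0}}\exp\big(-H(u)+O(|\lambda(u)|)\big).\tag{A.9}
$$
The law of $Y$ may also have atoms at the endpoints of $J$.

Set $\lambda_0=(\log2)/(12A)$. Let $K\ge\max\{1,n_0\}$ be a large absolute constant. No other constant below depends on $K$. We work to the right of $u_0$. The left side is its mirror image, with $|\lambda|$ in place of $\lambda$ and the endpoint $0$ in place of $u_{\max}$.

**Small tilts.** Suppose that $w\in J$, $w\ge u_0+K$, $\lambda(w)\le\lambda_0$ and $w'\in[w+K,w+K+1]$. For $|t|\le12\lambda_0$, we have $V_0/2\le V(u(t))\le2V_0$. So (A.8) gives $K\le w-u_0\le2V_0\lambda(w)$, and
$$
w'-u_0\le3(w-u_0)\le6V_0\lambda(w)\le u\big(12\lambda(w)\big)-u_0 .
$$
Using also (A.2) and the convexity of $H$, we conclude that $w'\in J$ and
$$
\lambda(w')\le12\lambda(w),\qquad \min\{w_*,w'_*\}\ge\frac{V_0}2\ge\frac K{4\lambda(w)}\ge K,\qquad H(w')-H(w)\ge K\lambda(w).\tag{A.10}
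$$
In particular, the error terms in (A.5) and (A.9) are $O(\lambda(w))$ at both $w$ and $w'$.

**Upper comparison.** We claim that, for integers $j\ge u_0+2K+1$,
$$
\Pr(N=j)\le\Pr(j-K-1<Y\le j-K).\tag{A.11}
$$
We may assume $j\le u_{\max}$. Every $w\in[j-K-1,j-K]$ then lies in $J$ and is at least $u_0+K$.

- If $\lambda(w)\le\lambda_0$, use (A.5), (A.9) and (A.10) with $w'=j$. They give $\Pr(N=j)/f_Y(w)\le e^{(C-K)\lambda(w)}$.
- If $\lambda(w)>\lambda_0$, use (A.6) and (A.9) with $u=w$. They give $\Pr(N=j)/f_Y(w)\le Ce^{(C-K)\lambda(w)}$.

For large $K$, both bounds are at most 1. Integrating over $w$ proves (A.11).

**Lower comparison.** We claim that, for integers $j\ge u_0+K$,
$$
\Pr(N=j)\ge\Pr(j+K<Y\le j+K+1).\tag{A.12}
$$
The right side vanishes unless $j+K<u_{\max}$. In that case $j\in J$ and $j_*\ge K$, so (A.5) applies.

- If $\lambda(j)\le\lambda_0$, use (A.10) with $w=j$. The interval $[j+K,j+K+1]$ lies in $J$, and on it $f_Y/\Pr(N=j)\le e^{(C-K)\lambda(j)}$.
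- If $\lambda(j)>\lambda_0$, then $r(j+K)\ge r(u(\lambda_0))\ge\lambda_0\sqrt{V_0/2}$. The bound $\bar\Phi(t)\le\varphi(t)/t$, the convexity of $H$ and (A.5) give
$$
\Pr(Y>j+K)\le\frac C{\sqrt{V_0}}\,e^{-H(j)-K\lambda(j)}\le Ce^{(C-K)\lambda(j)}\Pr(N=j).
$$

For large $K$, both cases give (A.12).

**Conclusion.** Summing (A.11) and (A.12) yields
$$
\begin{aligned}
\Pr(N\ge j)&\le\Pr(Y>j-K-1)&&\text{for integers }j\ge u_0+2K+1,\\
\Pr(N\ge j)&\ge\Pr(Y>j+K)&&\text{for integers }j\ge u_0+K.
\end{aligned}
$$
Realize $N$ as its own quantile function evaluated at $\Phi(G)$. Then $N$ and $Y$ are nondecreasing functions of $G$, so these inequalities become inclusions of events, up to null sets. The following therefore hold almost surely.

If $N\ge u_0+2K+1$, the first inclusion gives $Y\ge N-K-1$. If $Y\ge u_0+2K+1$, the second, applied to the largest integer $j<Y-K$, gives $N\ge Y-K-1$. Thus $|N-Y|\le K+1$ whenever $\max\{N,Y\}\ge u_0+2K+1$.

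The mirror argument gives the same bound whenever $\min\{N,Y\}\le u_0-2K-1$. In the remaining case both variables are within $2K+1$ of $u_0$. Hence $|N-Y|\le4K+2$ almost surely. This proves the quantile bound for almost every $\tau$, and left-continuity extends it to every $\tau$. ∎

### A.2 Proof to Corollary 3.2

**The center and the variance.** Let $v(t)=\Phi(t)\bar\Phi(t)-\varphi(t)^2(1+t^2/2)$. This is the squared $L^2(\gamma)$ distance from the indicator of $(t,\infty)$ to the quadratics, as one sees by projecting onto $1$, $x$ and $(x^2-1)/\sqrt2$. Thus $V_0=d\,v(\zeta)$ and $s^2=d\,v(z)$.

We have $0\le\zeta-z\le z/d$, so
$$
0\le k-u_0=d\int_z^\zeta\varphi\le z\varphi(z)\le\tfrac14 .
$$
Since $|v'|\le C\varphi$, it also follows that $|V_0-s^2|\le C$, and so $|\sqrt{V_0}-s|\le C$. The ratio $v/\bar\Phi$ is positive and continuous on $[0,\infty)$ and tends to 1. Hence $V_0\asymp s^2\asymp k$.

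Let $D$ be the $(1-\delta)$-quantile of $|Y-u_0|$. By Theorem 3.1, $|\Delta-D|\le C$. It remains to estimate $D$.

**Part (a).** By (A.3) and Lemma A.3(1), $V$ is $A$-Lipschitz on $J$. Since $\lambda'=1/V$ and $\lambda$ diverges at both endpoints, $V$ tends to 0 there. Each endpoint is therefore at distance at least $V_0/A$ from $u_0$.

For $u\in J$, put $w=|u-u_0|$. Taylor's theorem gives $r(u)^2=w^2/V(u')$ for some $u'$ between $u_0$ and $u$. Hence $|w^2-V_0r(u)^2|\le Aw\,r(u)^2$. Dividing by $w+\sqrt{V_0}\,|r(u)|$ shows that, for $t$ in the range of $r$,
$$
\big|y(t)-u_0-\sqrt{V_0}\,t\big|\le At^2.\tag{A.13}
$$
For other $t$, the point $y(t)$ is an endpoint of $J$. The bound $|y(t)-u_0|\le\sqrt{V_0}|t|+At^2$ then follows by taking a limit. Also $|y(t)-u_0|\ge V_0/A\ge\sqrt{V_0}|t|-At^2$. So (A.13) holds for all $t$.

Let $t>0$. Since $y$ is monotone, $|Y-u_0|\le\sqrt{V_0}\,t+At^2$ on $\{|G|\le t\}$, and $|Y-u_0|\ge\sqrt{V_0}\,t-At^2$ on $\{|G|\ge t\}$. With $t_\delta=Q(1-\delta/2)$, this gives $|D-\sqrt{V_0}\,t_\delta|\le At_\delta^2$. Part (a) follows from $t_\delta^2\le2\log(2/\delta)$.

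**Part (b), upper bound.** Gaussian tail estimates give $1+\zeta^2\asymp\log(1/p)\asymp\log(d/k)$, so $u_{\max}\asymp d/\log(d/k)$. For $\delta\le1/4$, they also give $Q(1-\delta)^2\asymp t_\delta^2\asymp L$.

Put $R(w)=w\log(1+w/u_0)$. Treating $L\le k$ and $L>k$ separately, we have
$$
R^{-1}(L)\asymp\sqrt{kL}+\frac L{\log(e+L/k)}.
$$
By (A.2) and (A.3), $H''(u)\ge1/u$. Hence
$$
H(u)\ge u\log(u/u_0)-u+u_0\ge cR(|u-u_0|).
$$
On $\{|G|\le t_\delta\}$ we thus have $R(|Y-u_0|)\le CL$. Therefore $D\le C\min\{R^{-1}(L),u_{\max}\}$.

**Part (b), lower bound.** We will show that, for $0<w\le c\,u_{\max}$,
$$
u_0+w\in J\qquad\text{and}\qquad H(u_0+w)\le CR(w).\tag{A.14}
$$
This gives $D\ge y(Q(1-\delta))-u_0\ge c\min\{R^{-1}(L),u_{\max}\}$. The minimum is at least a positive absolute constant, so part (b) follows from $|\Delta-D|\le C$.

If $w\le V_0/(2A)$, then $u_0+w\in J$ and $V\ge V_0/2$ on $[u_0,u_0+w]$. Hence $H(u_0+w)\le w^2/V_0\le CR(w)$.

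Otherwise $w\ge cu_0$. Put $q=(u_0+w)/d$ and $\varepsilon=q(1+\zeta^2)$. Then $q\asymp w/d$ and $\log(q/p)\ge c$. If the constant in $w\le c\,u_{\max}$ is small enough, then $\varepsilon\le1/2$, and in particular $u_0+w\in J$.

Take the maximizing pair $(\alpha,\beta)$ in (2) found in Step 2, and write $\alpha+\beta\zeta=\zeta+t$. By $\log\beta\le\beta-1$ and Cauchy–Schwarz,
$$
\frac{\alpha^2+\beta^2-1}2-\log\beta\ge\frac{\alpha^2+(\beta-1)^2}2\ge\frac{t^2}{2(1+\zeta^2)}.
$$
Since $\lambda(u_0+w)>0$, we have $\bar\Phi(\zeta+t)\le q$. If $t\le0$, it follows that $\operatorname{kl}(q\|\bar\Phi(\zeta+t))\le\operatorname{kl}(q\|p)$. If $t>0$, the bound $\varphi(x)/\bar\Phi(x)\le1+x$ for $x\ge0$ gives
$$
\operatorname{kl}\big(q\|\bar\Phi(\zeta+t)\big)\le\operatorname{kl}(q\|p)+q\big((1+\zeta)t+t^2/2\big).
$$
In both cases, using $\varepsilon\le1/2$,
$$
\frac{H(u_0+w)}d\le\operatorname{kl}(q\|p)+\sup_{t\ge0}\Big\{q(1+\zeta)t-\frac{t^2}{4(1+\zeta^2)}\Big\}\le q\log\frac qp+2\varepsilon^2 .
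$$
Finally, $\varepsilon\le Cq\big(\log(1/q)+\log(q/p)\big)$. If $\log(q/p)\ge\log(1/q)$, then $\varepsilon^2\le\varepsilon\le Cq\log(q/p)$. If not, then $\varepsilon^2\le Cq^2\log^2(1/q)\le Cq\le Cq\log(q/p)$. Since $dq\log(q/p)\asymp R(w)$, this proves (A.14). ∎

### A.3 Proof to Theorem 3.3

Let $B=\#\{i:x_i>z\}$, which has law $\operatorname{Bin}(d,k/d)$. If $\theta\ge z$ then $N\le B$, and if $\theta\le z$ then $N\ge B$. The count $N$ is a function of $W$, so it is independent of $\theta$. Hence, for every real $m$,
$$
\Pr(N\ge m)\Pr(\theta\ge z)\le\Pr(B\ge m),\qquad \Pr(N\le m)\Pr(\theta\le z)\le\Pr(B\le m).
$$
The probability that a gamma variable exceeds its mean increases with the shape parameter (Pinelis, 2020, Theorem 1), and it tends to $1/2$. Therefore
$$
0.317<\Pr(\chi_1^2\ge1)\le\Pr(\operatorname{std}(\boldsymbol x)\ge1)\le\tfrac12 .
$$
The sample mean is symmetric and independent of $\operatorname{std}(\boldsymbol x)$, and $z\ge0$. Thus $\Pr(\theta\ge z)\ge0.158$ and $\Pr(\theta\le z)\ge1/4$.

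By Bernstein's inequality (Boucheron, Lugosi and Massart, 2013, Theorem 2.10), each of the two events
$$
\pm(B-k)\ge\sqrt{2k(1-k/d)\,t}+t/3
$$
has probability at most $e^{-t}$. So $|N-k|$ exceeds this quantity with probability at most $(1/0.158+4)e^{-t}<11e^{-t}$. Taking $t=\log(11/\delta)$ proves (4). ∎
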